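# Characterizing Benign Overfitting for Arbitrary Covariates via a Scale-Free Self-Consistent Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett, Long, Lugosi and Tsigler determined when minimum-norm regression fits noisy labels harmlessly, assuming that the covariate is a linear image of independent sub-Gaussian variables. They asked how far this assumption can be relaxed. We show that their lower bound has a form that needs no independence, moments or symmetry. To every covariate distribution in general position we attach a number $\gamma_n$, defined by a self-consistent equation that depends only on directions. The variance of the minimum-norm interpolant is at least an absolute constant times $\gamma_n$. So is the sum of training error and variance for every spectral algorithm. Conversely, after a canonical rescaling of the covariates, a near-interpolant has training error and clipped variance $O(\gamma_n)$. We also prove an inverse theorem: benign overfitting forces the covariates to be nearly orthogonal outside one deterministic subspace of dimension $o(n)$.

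## 1 Introduction

Overparameterized models can fit noisy labels exactly and still predict well. The basic explanation is due to Bartlett, Long, Lugosi and Tsigler [1]. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues, and set

$$
\mathfrak b_n=\min\Big\{1,\ \min_{k\ge0}\Big(\frac kn+\frac n{R_k}\Big)\Big\},\qquad R_k=\frac{(\sum_{i>k}\lambda_i)^2}{\sum_{i>k}\lambda_i^2}.
$$

In an equivalent form, their result says that noise of variance $\sigma^2$ costs the minimum-norm interpolant at least a constant times $\sigma^2\mathfrak b_n$. A matching upper bound holds when $\mathfrak b_n$ is small. Their analysis requires the whitened covariate to have independent sub-Gaussian coordinates. They pose the relaxation of this requirement as an open problem, noting that it excludes continuous kernels on finite-dimensional spaces.

Later work gives sufficient conditions under weaker assumptions. Much less is known about necessity, and one may ask: could a dependent or heavy-tailed distribution overfit benignly for an entirely different reason?

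We show that it cannot. The main obstacle is that the covariance is the wrong object in general, since $\mathfrak b_n$ can be far too large or far too small (Example 3.6). We replace it with the solution of an operator equation that is unchanged when each covariate is multiplied by its own positive scalar.

### 1.1 Contributions

1. **A universal lower bound.** For every distribution in general position and every spectral algorithm, training error plus variance is at least $c\gamma_n$ (Theorem 3.3). For interpolation, ridge regression and gradient flow, this remains true when the variance is clipped at each test point. The lower bound of [1] follows from a fourth-moment condition alone (Corollary 3.4).

2. **Matching upper bounds.** Optimized over rescalings and ridge-like estimators, training error plus clipped variance is of order exactly $\gamma_n$ (Corollary 4.2). For exact interpolation of the original covariates, our upper bound needs extra control of their scale and of the smallest Gram eigenvalue. Example 4.4 shows that some such condition is unavoidable.

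3. **An inverse theorem.** Up to absolute constants, $\gamma_n$ measures the distance from a "low-dimensional plus nearly orthogonal" structure (Theorem 5.1). No fixed distribution can overfit benignly at a polynomial rate (Corollary 5.2).

**Organization:** Section 2 defines the model and the estimators. Section 3 states the lower bound, Section 4 the upper bounds, and Section 5 the structural results. Proofs are in Section 6 and the appendices.

## 2 Preliminaries

### 2.1 Setting

Let $x,x_1,x_2,\dots$ be i.i.d. random vectors in a real separable Hilbert space $\mathcal H$. Kernel regression is the case where $x$ is a feature vector. We observe $y_i=f^\star(x_i)+\varepsilon_i$ for $i\le n$, with $f^\star$ arbitrary. Given the covariates, the $\varepsilon_i$ are independent and centered, with variance at least $\sigma^2$.

Write $X\theta=(\langle x_i,\theta\rangle)_{i\le n}$ and $K=XX^\top$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute. Our only standing assumption is the following.

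**Assumption 2.1.** We have $n\ge3$, and $x_1,\dots,x_{n+1}$ are almost surely linearly independent.

Equivalently, no subspace of dimension at most $n$ has positive probability. The distribution may depend on $n$.

### 2.2 Interpolants and Near-Interpolants

**Definition 2.2 (Spectral predictors).** A *filter* is a function $g:(0,\infty)\to\mathbb R$, which may depend on $X$. Its predictor is $\hat f(x)=w(x)^\top y$, where $w(x)=g(K)Xx$. A filter is *ridge-like* with deterministic parameter $\tau\ge0$ if

$$
\frac1{\mu+\tau}\le g(\mu)\le\frac1{\max(\mu,\tau)}\qquad\text{for all }\mu>0. \tag{1}
$$

The case $\tau=0$ is minimum-norm interpolation. The left end of (1) is ridge regression, and gradient flow, $g(\mu)=(1-e^{-\mu/\tau})/\mu$, lies between the two ends. We call the right end the *floored* filter. It interpolates exactly whenever $\lambda_{\min}(K)\ge\tau$.

The training error on noise, the variance and the clipped variance are

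$$
T=\tfrac1n\mathbb E\|I-Kg(K)\|_F^2,\qquad V=\mathbb E\|w(x)\|^2,\qquad W=\mathbb E\min\{1,\|w(x)\|^2\}.
$$

**Remark 2.3 (Relation to risk).** For every $f^\star$, the expected training error is at least $\sigma^2T$, and $\mathbb E(\hat f(x)-f^\star(x))^2\ge\sigma^2V\ge\sigma^2W$. For $N(0,\sigma^2)$ noise we also have

$$
\mathbb E\min\{\sigma^2,(\hat f(x)-f^\star(x))^2\}\ge0.3\,\sigma^2W,
$$

because a Gaussian of any mean exceeds its standard deviation in absolute value with probability above $0.3$. Thus a lower bound on $W$ cannot be an artifact of rare events. Our upper bounds concern the effect of the noise only, and not the bias.

### 2.3 Related Work

Tsigler and Bartlett [18] replace independence in the upper bound of [1] by a bound on the condition number of the tail Gram matrix. Their variance lower bound retains independent coordinates. Barzilai and Shamir extend such upper bounds to kernels [3] and study other norms [4]. Exact risk formulas are known under independence or concentration assumptions [6, 10]. The mechanism behind the Euclidean upper bounds is called self-induced regularization in [2].

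To our knowledge, the previous lower bounds valid for essentially arbitrary distributions depend only on the ambient dimension $p$. Holzmüller [11] proves $V\ge n/(p-n+1)$, and Ghosh and Belkin [8] relate $p$ to the training and test errors. Both bounds are vacuous when $p=\infty$. In infinite dimensions, inconsistency is known for Laplace and Sobolev-type kernels [5, 9, 15]. Li, Zhang and Lin [13] obtain the lower bound $n^{-\epsilon}$ under polynomial eigenvalue decay and an embedding condition. Like them, we use the fact that adding a ridge reduces variance.

Equation (2) below is a population version of the regularized Tyler scatter equation [14, 17, 19]. It is closely related to Forster's radial isotropic position [7]. Li, Sen and Adlam [12] rewrite the Gaussian self-consistent equation as a linear constraint on shrinkage factors, and the variance as an increasing function of their sum of squares; see also the conservation law of [16]. We work in the same variables.

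## 3 Analytic Results for the Cost of Overfitting

**Definition 3.1 (Self-consistent equation).** For real $0<t\le n$, let $Q_t$ be the positive, boundedly invertible operator solving

$$
Q^{-1}=I+t\,\mathbb E\Big[\frac{xx^\top}{\langle x,Qx\rangle}\Big]. \tag{2}
$$

Define

$$
L_t=I-Q_t,\qquad s_t(x)=\langle x,Q_tx\rangle,\qquad \gamma_t=\frac{\operatorname{tr}L_t^2}{t}.
$$

See Appendix A for a proof of the next result.

**Proposition 3.2.** Equation (2) has a unique solution, and $Q_{t'}\preceq Q_t$ for $t'\ge t$. The unit vector $u=Q_t^{1/2}x/\sqrt{s_t(x)}$ satisfies

$$
t\,\mathbb E[uu^\top]=L_t. \tag{3}
$$

In particular $0\preceq L_t\prec I$, $\operatorname{tr}L_t=t$, and $\gamma_t=\mathbb E\langle u,L_tu\rangle\in(0,1)$.

A *rescaling* replaces $x$ by $a(x)x$ for a measurable function $a>0$. It leaves $Q_t$ and $\gamma_t$ unchanged and multiplies $s_t$ by $a^2$.

**Theorem 3.3 (Universal lower bound).** Let Assumption 2.1 hold.

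(i) Every filter satisfies $T+V\ge c\gamma_n$.

(ii) Every ridge-like filter satisfies $T+W\ge c\gamma_n$. In particular, the minimum-norm interpolant has $W\ge c\gamma_n$.

In dimension $p$, minimizing the sum of squares under the trace constraint, as in [12], gives $\gamma_n\ge n/p$. Under a weak moment condition, $\gamma_n$ also dominates the spectral quantity of [1].

**Corollary 3.4.** Suppose $\Sigma=\mathbb E[xx^\top]$ has finite trace. Suppose also that, for some $\beta\ge1$,

$$
\mathbb E[\langle x,Bx\rangle\,xx^\top]\preceq\beta\operatorname{tr}(B\Sigma)\,\Sigma \tag{4}
$$

for $B=I$ and for every $B=(\Sigma+\kappa)^{-1}$ with $\kappa>0$. Then $\gamma_n\ge\mathfrak b_n/(16\beta^2)$.

The proof is in Appendix B. By Cauchy–Schwarz, (4) holds if $\mathbb E\langle x,\theta\rangle^4\le\beta\langle\theta,\Sigma\theta\rangle^2$ for all $\theta$. It also holds if $\langle x,Bx\rangle\le\beta\operatorname{tr}(B\Sigma)$ almost surely for these $B$, as it does for kernels with uniformly bounded eigenfunctions.

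**Example 3.5 (Invariant kernels).** Let $\kappa$ solve $\sum_i\lambda_i/(\lambda_i+\kappa)=n$. Suppose $\langle x,(\Sigma+\kappa)^{-1}x\rangle$ is constant, as for a dot-product kernel with uniform inputs on a sphere. Substitution in (2) gives $Q_n=\kappa(\Sigma+\kappa)^{-1}$ and $s_n\equiv n\kappa$. Then $\gamma_n/(1-\gamma_n)$ is the Gaussian-design variance formula [10, 12].

**Example 3.6 (The covariance is not enough).** Let $\mathcal H=\mathbb R^{p_1}\oplus\mathbb R^{p_2}$, with $p_1=2n+2$ and $p_2=n^2$. With probability $\pi_j$, draw $x$ from a centered isotropic Gaussian on block $j$, of any variance.

Then $L_n$ equals $(n\pi_j/p_j)I$ on block $j$, so $\gamma_n=\sum_jn\pi_j^2/p_j$. If block $j$ contains $n_j$ training points, the interpolant's variance there is the inverse Wishart mean $n_j/(p_j-n_j-1)$. Hence $\gamma_n\le V\le2\gamma_n$.

If $\pi_1=1/n$ and the first block has a huge variance, then $\mathfrak b_n\asymp1$ but $V\lesssim1/n$. If $\pi_1=1/2$ and the first block has a tiny variance, then $\mathfrak b_n\lesssim1/n$ but $V\asymp1$.

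## 4 Optimal Rescaling and Matching Upper Bounds

The number $s_n(x)$ acts as the self-induced ridge at the point $x$. The next theorem compares it with the parameter of the filter.

**Theorem 4.1.** Let Assumption 2.1 hold, and let $\tau>0$ and $r\ge1$.

(i) Every ridge-like filter with parameter $\tau$ satisfies

$$
W\le Cr^2\gamma_n+\mathbb P(s_n(x)>r\tau),\qquad T\le C\gamma_n+2\,\mathbb E\Big(\frac{\tau}{\tau+s_n(x)}\Big)^2 .
$$

(ii) The floored filter also satisfies $T\le C\gamma_n+\mathbb P(s_n(x)<2\tau)$.

(iii) The minimum-norm interpolant satisfies

$$
W\le Cr^2\gamma_n+\mathbb P(s_n(x)>r\tau)+\mathbb P(\lambda_{\min}(K)<\tau).
$$

The rescaling $x/\sqrt{s_n(x)}$ makes $s_n\equiv1$. Taking the floored filter with $\tau=1/2$ and $r=2$ then makes the probabilities in (i) and (ii) vanish. Theorem 3.3 applies to every rescaled distribution with the same $\gamma_n$, so we obtain the following.

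**Corollary 4.2 (Optimal cost of overfitting).** Under Assumption 2.1 alone,

$$
\inf\,(T+W)\asymp\gamma_n,
$$

where the infimum is over all rescalings and all ridge-like filters.

No rescaling is needed when $s_n(x)$ has a single order of magnitude.

**Corollary 4.3.** Consider a sequence of distributions for which $\log(s_n(x)/\bar s_n)$ is tight, for some numbers $\bar s_n$. The following are equivalent:

(a) $\gamma_n\to0$.

(b) Ridge regression with suitable penalties has $T+W\to0$.

(c) Some sequence of ridge-like filters has $T+W\to0$.

If $\bar s_n/\lambda_{\min}(K)$ is also tight, these are equivalent to $W\to0$ for the minimum-norm interpolant.

*Proof.* Each of the other statements implies (a), by Theorem 3.3. For the converses, apply Theorem 4.1 with $\tau=\gamma_n^{1/8}\bar s_n$ and $r=\gamma_n^{-1/4}$. ∎

**Example 4.4 (The eigenvalue condition cannot be dropped).** Let $x=a\cdot(1,z)$ with $z\sim N(0,I_p/p)$. Independently of $z$, let $a=1/n$ with probability $n^{-1/2}$, and $a=1$ otherwise.

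By uniqueness, $L_n$ commutes with rotations of $z$. For $p\ge n^2$ this gives $\gamma_n\le2/n$, and $s_n(x)\in[1/2,3]$ with probability tending to one. As $p\to\infty$ with $n$ fixed, the interpolation weights converge to $w_i=a/((n+1)a_i)$. Thus $W\to1$ if $p$ grows fast enough. A vanishing fraction of very short covariates ruins exact interpolation.

## 5 Structure of Benign Distributions

Let $U$ be a finite-dimensional subspace. Let $z,z'$ be the projections onto $U^\perp$ of independent covariates $x,x'$. For $t>0$, define

$$
\rho_t=\inf_{U,\ \Omega\subseteq\mathcal H\setminus U}\Big\{\frac{\dim U}{t}+\mathbb P(x\notin\Omega)+t\,\mathbb E\Big[\frac{\langle z,z'\rangle^2}{\|z\|^2\|z'\|^2}\mathbf 1_{\{x,x'\in\Omega\}}\Big]\Big\},
$$

where $\Omega$ ranges over Borel sets. This has the same shape as $\mathfrak b_n$. A mean squared cosine replaces $1/R_k$, and an exceptional set is allowed.

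**Theorem 5.1 (Inverse theorem).** Under Assumption 2.1,

$$
\gamma_n\asymp\rho_n\asymp\mathbb E\Big[1-\frac{s_n(x)}{s_{n/2}(x)}\Big].
$$

Suppose the interpolant has clipped variance $W$. Theorems 3.3 and 5.1 produce a deterministic subspace of dimension $O(Wn)$ and an exceptional set of probability $O(W)$. Once both are removed, independent covariates have mean squared cosine $O(W/n)$. In this sense, self-induced regularization is the only mechanism of benign overfitting for the minimum-norm interpolant.

The last expression in Theorem 5.1 limits the rate for a fixed distribution.

**Corollary 5.2.** Suppose a single distribution satisfies Assumption 2.1 for every $n$. Then $\sum_n\gamma_n/n=\infty$. Consequently every sequence of filters has $\sum_n(T_n+V_n)/n=\infty$, and for ridge-like filters $V_n$ may be replaced by $W_n$.

Thus no such fixed kernel and input distribution give interpolation risk $O(\log^{-1-\epsilon}n)$. The exponent is sharp: Gaussian covariates with $\lambda_i\asymp1/(i\log^2(i+1))$ have $\mathfrak b_n\asymp1/\log n$ and overfit benignly [1].

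## 6 Proofs of Main Results

The argument passes through a scale-free measure of how far a Gram matrix is from diagonal. A leave-one-out identity shows that this distance is small whenever overfitting is benign. Because the distance ignores scale, we may then rescale the covariates by (2), which removes all heavy tails. After this rescaling, a second-moment argument bounds the off-diagonal entries of the resolvent from below.

### 6.1 Preliminary Bounds

For a matrix $A$ with singular values $\sigma_j$, let $\mathcal N(A)=\sum_j\min(1,\sigma_j^2)$. We use four facts.

- **(N1)** $\mathcal N(A)\le\|A\|_F^2$, with equality if $\|A\|\le1$.
- **(N2)** $\mathcal N(A+R)\le\mathcal N(A)+\operatorname{rank}R$.
- **(N3)** $\mathcal N(BAB^\top)\le\max(1,\|B\|^4)\,\mathcal N(A)$.
- **(N4)** $\mathcal N(A^{-1}-I)\le4\mathcal N(A-I)$ if $A\succ0$.

Facts (N2) and (N3) follow from $\sigma_{j+\operatorname{rank}R}(A+R)\le\sigma_j(A)$ and $\sigma_j(BAB^\top)\le\|B\|^2\sigma_j(A)$. For (N4), consider an eigenvalue $1+e$ of $A$. If $|e|\le1/2$ then $|e/(1+e)|\le2|e|$, and otherwise $4\min(1,e^2)\ge1$.

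We also use that setting $k$ rows and the corresponding columns to zero is a perturbation of rank at most $2k$.

Let $K_m$ be the Gram matrix of $x_1,\dots,x_m$, and define

$$
\Delta(A)=\inf_{S\succ0\text{ diagonal}}\mathcal N(S^{-1/2}AS^{-1/2}-I),\qquad \delta_m=\frac{\mathbb E\,\Delta(K_m)}{m}.
$$

Rescaling the covariates does not change $\Delta(K_m)$.

**Lemma 6.1.** Let $A\succeq0$, $S\succ0$ and $a>0$. Put $F_a=(S+a)^{-1/2}(A-S)(S+a)^{-1/2}$. Then

$$
\|a(A+a)^{-1}-a(S+a)^{-1}\|_F^2\le4\mathcal N(F_a)\le4\mathcal N(S^{-1/2}AS^{-1/2}-I).
$$

*Proof.* Both terms on the left lie between $0$ and $I$, so their difference has operator norm at most one. The difference equals $B((I+F_a)^{-1}-I)B$ for the contraction $B=\sqrt a\,(S+a)^{-1/2}$. Apply (N1), (N3) and (N4). The second inequality is (N3) with the contraction $(S+a)^{-1/2}S^{1/2}$. ∎

For a fixed $t\le n$ we drop the subscript $t$. Let $\Pi$ project onto the eigenvectors of $L$ with eigenvalue above $1/2$, and put $M=Q^{-1}(I-\Pi)$. Then $\|M\|\le2$. By (3), for independent copies $u,u'$,

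$$
\operatorname{rank}\Pi\le4t\gamma,\qquad \mathbb E\|\Pi u\|^2\le2\gamma,\qquad \mathbb E\langle u,Mu'\rangle^2=\frac{\operatorname{tr}(M^2L^2)}{t^2}\le\frac{4\gamma}{t}. \tag{5}
$$

Let $\tilde K_m$ be the Gram matrix of the rescaled vectors $x_i/\sqrt{s(x_i)}=Q^{-1/2}u_i$, for $i\le m$.

**Lemma 6.2.** We can write $\tilde K_m-I=R+F$, where $\operatorname{rank}R\le4t\gamma$ and

$$
\mathbb E\|F\|_F^2\le m\gamma\Big(\frac{4(m-1)}t+2\Big).
$$

*Proof.* Take $R_{ij}=\langle u_i,Q^{-1}\Pi u_j\rangle$. For $i\ne j$ we have $F_{ij}=\langle u_i,Mu_j\rangle$, which (5) controls.

On the diagonal, $F_{ii}=\langle u_i,(M-I)u_i\rangle$. On an eigenvector of $L$ with eigenvalue $\ell$, the operator $M-I$ acts as $-1$ if $\ell>1/2$, and as $\ell/(1-\ell)$ otherwise. Both have modulus at most $\min(1,2\ell)$. Hence $F_{ii}^2\le2\langle u_i,Lu_i\rangle$, which has mean $2\gamma$. ∎

### 6.2 The Resolvent Is Not Diagonal

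**Lemma 6.3.** Let $b=256$, $m\ge3$ and $t=(m-2)/b\le n$. Then $G=b(\tilde K_m+b)^{-1}$ satisfies

$$
(m-1)\,\mathbb E\,G_{12}^2\ge2^{-19}\gamma_t .
$$

Consequently $\delta_m\ge2^{-21}\gamma_t$.

*Proof.* Define

$$
N=Q+\frac1b\sum_{l=3}^mu_lu_l^\top,\qquad Z_{ij}=\langle u_i,N^{-1}u_j\rangle\quad(i,j\in\{1,2\}).
$$

Since $m-2=bt$, identity (3) gives $\mathbb EN=I$. Since the $u_l$ are independent unit vectors, $\mathbb E(N-I)^2\preceq L/b$. Therefore $\mathbb EN^2\preceq2I$.

**Step 1: reduction to two points.** We have

$$
I+\frac1b\sum_{l\ge3}Q^{-1/2}u_lu_l^\top Q^{-1/2}=Q^{-1/2}NQ^{-1/2}.
$$

By the Schur complement and Woodbury formulas, the leading $2\times2$ block of $G$ is therefore $b(bI+Z)^{-1}$. Let $\chi_i=\mathbf 1\{Z_{ii}\le3b\}$. When $\chi_1=\chi_2=1$, we have $0<\det(bI+Z)\le16b^2$. Hence

$$
G_{12}^2\ge\frac{\chi_1\chi_2Z_{12}^2}{256\,b^2}. \tag{6}
$$

**Step 2: the truncation is rarely active.** Let $G'$ be the analogue of $G$ for the $m-1$ points other than $x_2$. The same formulas give $G'_{11}=b/(b+Z_{11})$. Lemma 6.1 with $S=I$ and $a=b$, followed by Lemma 6.2, gives

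$$
\mathbb E\Big\|G'-\frac b{b+1}I\Big\|_F^2\le4\Big(4t\gamma+\frac{(m-1)(4b+2)\gamma}{(b+1)^2}\Big)\le\frac{32(m-1)\gamma}{b}.
$$

By exchangeability, $\mathbb E(G'_{11}-\frac b{b+1})^2\le32\gamma/b$. If $\chi_1=0$, then $G'_{11}<1/4$ and this squared deviation exceeds $1/4$. Thus

$$
\mathbb P(\chi_1=0)\le128\gamma/b=\gamma/2 .
$$

**Step 3: a second-moment bound.** Let $\Gamma=\mathbb E[\chi_1u_1u_1^\top\mid N]$. Since $0\le\langle u_1,Lu_1\rangle\le1$, Step 2 gives

$$
\mathbb E\operatorname{tr}(L\Gamma)\ge\gamma-\mathbb P(\chi_1=0)\ge\gamma/2 .
$$

The trace $\operatorname{tr}(L\Gamma)$ is the Hilbert–Schmidt inner product of $N^{1/2}LN^{1/2}$ and $N^{-1/2}\Gamma N^{-1/2}$. The first operator satisfies

$$
\mathbb E\|N^{1/2}LN^{1/2}\|_F^2=\mathbb E\operatorname{tr}(LNLN)\le\mathbb E\operatorname{tr}(L^2N^2)\le2t\gamma .
$$

Since $u_1$ and $u_2$ are independent given $N$, the second satisfies

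$$
\mathbb E\|N^{-1/2}\Gamma N^{-1/2}\|_F^2=\mathbb E[\chi_1\chi_2Z_{12}^2].
$$

Cauchy–Schwarz now gives $\mathbb E[\chi_1\chi_2Z_{12}^2]\ge\gamma/(8t)$. Together with (6) and $m-1\ge bt$, this yields $(m-1)\mathbb EG_{12}^2\ge\gamma/(2048b)=2^{-19}\gamma$.

Finally, $b(S+b)^{-1}$ is diagonal whenever $S$ is. So Lemma 6.1 gives $\sum_{i\ne j}G_{ij}^2\le4\Delta(\tilde K_m)=4\Delta(K_m)$. Taking expectations proves the last claim. ∎

### 6.3 Proof of Theorem 5.1

We first show that

$$
\rho_t\le24\gamma_t\quad(t\le n),\qquad \delta_m\le2\rho_m,\qquad \rho_t\le\max(t/t',t'/t)\,\rho_{t'}. \tag{7}
$$

The third inequality is immediate from the definition.

For the first, take $U=\operatorname{range}\Pi$ and $\Omega=\{x\ne0:\|\Pi u\|^2\le1/2\}$. By (5) and Markov's inequality, $\dim U/t\le4\gamma$ and $\mathbb P(x\notin\Omega)\le4\gamma$. The projection $z$ is a positive multiple of $M^{1/2}u$, and on $\Omega$ we have $\|M^{1/2}u\|^2\ge\|(I-\Pi)u\|^2\ge1/2$. So the squared cosine is at most $4\langle u,Mu'\rangle^2$. By (5), the last term in $\rho_t$ is at most $16\gamma$.

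For the second, fix $U$ and $\Omega$. Put $S_{ii}=\|z_i\|^2$ if $x_i\in\Omega$, and $S_{ii}=1$ otherwise. From $S^{-1/2}K_mS^{-1/2}-I$, subtract the contribution of the components in $U$, which has rank at most $\dim U$. Then set to zero the rows and columns with $x_i\notin\Omega$. What remains has zero diagonal, and its other nonzero entries are the cosines appearing in $\rho_m$. Facts (N1) and (N2) give $\delta_m\le2\rho_m$.

Now combine (7) with Lemma 6.3, once for $m=256n+2$ and once for $m=n$:

$$
\gamma_n\lesssim\delta_{256n+2}\lesssim\rho_n\lesssim\rho_{(n-2)/256}\lesssim\gamma_{(n-2)/256}\lesssim\delta_n\lesssim\rho_n\lesssim\gamma_n .
$$

Using (7) once more, we conclude that

$$
\gamma_n\asymp\rho_n\asymp\delta_n,\qquad\text{and}\qquad \gamma_t\gtrsim\gamma_n\ \text{ for } n/768\le t\le n. \tag{8}
$$

It remains to treat the last expression in the theorem. Put $t=n/2$, and write $Q,L$ for $Q_t,L_t$ and $Q',L'$ for $Q_n,L_n$. In an eigenbasis of $L$, with eigenvalues $\ell_i$, equation (2) gives

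$$
t\,\mathbb E\Big[1-\frac{s_n}{s_t}\Big]=\operatorname{tr}\big((Q-Q')(Q^{-1}-I)\big)=\sum_i\frac{\ell_i}{1-\ell_i}(Q-Q')_{ii}. \tag{9}
$$

We have $(Q-Q')_{ii}\le\min(1-\ell_i,L'_{ii})$ and $L'_{ii}\ge\ell_i$. Treating $\ell_i>1/2$ and $\ell_i\le1/2$ separately, each summand is at most $2\ell_iL'_{ii}$. So (9) is at most $2\operatorname{tr}(LL')\le2n\gamma_n$, that is,

$$
\mathbb E[1-s_n/s_{n/2}]\le4\gamma_n. \tag{10}
$$

In the other direction, $s_n\le s_t$ and (2) give $Q'^{-1}-I\succeq2(Q^{-1}-I)$. Hence $Q'\preceq Q(I+L)^{-1}$, and each summand in (9) is at least $\ell_i^2/(1+\ell_i)\ge\ell_i^2/2$. Thus $\mathbb E[1-s_n/s_{n/2}]\ge\gamma_{n/2}/2\gtrsim\gamma_n$ by (8). ∎

### 6.4 Proof of Theorem 3.3

**Part (i).** Take two independent samples $X,X'$ of size $n$. Let $P,P'$ be the orthogonal projections onto their spans. Apply Lemma 6.3 to their union, with $m=2n$ and $t=(2n-2)/256$.

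Let $S\succ0$ be the block-diagonal part of $\tilde K_{2n}$, with one block for each sample. Then

$$
\|S^{-1/2}\tilde K_{2n}S^{-1/2}-I\|_F^2=2\operatorname{tr}(PP').
$$

Since $b(S+b)^{-1}$ is block diagonal, Lemma 6.1 gives $2n^2\,\mathbb EG_{12}^2\le8\,\mathbb E\operatorname{tr}(PP')$. By Lemma 6.3 and (8),

$$
\mathbb E\operatorname{tr}(PP')\gtrsim n\gamma_n. \tag{11}
$$

Define $h(\mu)=1/\mu$ if $\mu g(\mu)\ge1/2$, and $h(\mu)=0$ otherwise. Then $|h|\le2|g|$. The operator $P_+=X^\top h(K)X$ is an orthogonal projection with $P_+\preceq P$, and

$$
\operatorname{tr}(P-P_+)\le4\|I-Kg(K)\|_F^2 .
$$

Define $h'$ and $P'_+$ in the same way from $X'$. Then

$$
\operatorname{tr}(PP')\le\operatorname{tr}(P-P_+)+\operatorname{tr}(P'-P'_+)+\operatorname{tr}(P_+P'_+),
$$

$$
\operatorname{tr}(P_+P'_+)\le\|h(K)XX'^\top\|_F\,\|h'(K')X'X^\top\|_F .
$$

The points of each sample are independent test points for the other, so each of the last two factors has second moment at most $4nV$. Hence $\mathbb E\operatorname{tr}(PP')\le8nT+4nV$. Comparing with (11) proves (i).

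**Part (ii).** By (8), it suffices to show that $\delta_n\lesssim T+W$.

Let $H=(K_{n+1}+\tau)^{-1}$, which exists even for $\tau=0$ by Assumption 2.1. By block inversion, the ridge weights for predicting at $x_i$ from the other $n$ points are $-H_{ij}/H_{ii}$. Their squared norm is

$$
v_i=\sum_{j\ne i}H_{ij}^2/H_{ii}^2. \tag{12}
$$

By exchangeability and the left side of (1), $\mathbb E\min(1,v_i)\le W$.

Put $D=\operatorname{diag}(1/H_{ii})$ and $A=D^{1/2}HD^{1/2}$. The matrix $A$ has unit diagonal, and

$$
A_{ij}^2=\frac{H_{ij}^2}{H_{ii}H_{jj}}\le\frac12\Big(\frac{H_{ij}^2}{H_{ii}^2}+\frac{H_{ij}^2}{H_{jj}^2}\Big).
$$

Set to zero the rows and columns of $A-I$ with $v_i>1$. The remaining matrix has squared Frobenius norm at most $\sum_{i:v_i\le1}v_i$. Therefore $\mathcal N(A-I)\le2\sum_i\min(1,v_i)$.

Now restrict $D$ to the first $n$ indices, and let

$$
F=D^{-1/2}(K+\tau)D^{-1/2}-I .
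$$

This is a principal submatrix of $A^{-1}-I$. By (N3) and (N4),

$$
\mathbb E\,\mathcal N(F)\le8(n+1)W. \tag{13}
$$

If $\tau=0$, then $\Delta(K)\le\mathcal N(F)$ and the proof is complete.

If $\tau>0$, we must remove the ridge. Let $q$ be the number of eigenvalues of $K$ below $\tau/2$. At each of them, (1) gives $1-\mu g(\mu)>1/2$. Hence $\mathbb Eq\le4nT$.

Let $J=\{i\le n:D_{ii}<5\tau/4\}$. Consider vectors $\xi$ supported on $J$ such that $D^{-1/2}\xi$ is orthogonal to those $q$ eigenvectors. They form a space of dimension at least $|J|-q$, on which

$$
\xi^\top(I+F)\xi\ge\tfrac32\tau\|D^{-1/2}\xi\|^2\ge\tfrac65\|\xi\|^2 .
$$

So $F$ has at least $|J|-q$ eigenvalues that are at least $1/5$. This gives $|J|\le q+25\mathcal N(F)$.

For $i\notin J$ put $S_{ii}=D_{ii}-\tau\ge D_{ii}/5$, and for $i\in J$ put $S_{ii}=1$. On the indices outside $J$,

$$
S^{-1/2}KS^{-1/2}-I=BFB,\qquad B=(DS^{-1})^{1/2},\qquad\|B\|^4\le25 .
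$$

Hence $\Delta(K)\le25\mathcal N(F)+2|J|\le75\mathcal N(F)+2q$. With (13), this gives $\delta_n\le800\,(T+W)$. ∎

### 6.5 Proof of Theorem 4.1

Take $t=n$ and $m\in\{n,n+1\}$. Write $s_i=s_n(x_i)$, $S=\operatorname{diag}(s_i)$ and $h_i=\tau/(\tau+s_i)$. Lemmas 6.2 and 6.1 give

$$
\mathbb E\,\mathcal N(\tilde K_m-I)\le10m\gamma_n,\qquad \mathbb E\|\tau(K_m+\tau)^{-1}-\operatorname{diag}(h_i)\|_F^2\le40m\gamma_n. \tag{14}
$$

**Part (i).** Take $m=n+1$, and let $H$ and $v_i$ be as in (12). Let $e_i$ be the squared norm of row $i$ of $\tau H-\operatorname{diag}(h_i)$. By (14) and exchangeability, $\mathbb Ee_i\le40\gamma_n$.

Suppose $s_i\le r\tau$, so that $h_i\ge1/(2r)$. If $e_i\le1/(16r^2)$, then $\tau H_{ii}\ge1/(4r)$ and hence $v_i\le16r^2e_i$. Otherwise $1\le16r^2e_i$. In both cases $\min(1,v_i)\le16r^2e_i$.

By (1), $g(\mu)\le2/(\mu+\tau)$, so $\|w(x_{n+1})\|^2\le4v_{n+1}$. This proves the bound on $W$.

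For $T$, note that $0\le1-\mu g(\mu)\le\tau/(\mu+\tau)$. Applying (14) with $m=n$ gives $T\le80\gamma_n+2\mathbb Eh_1^2$.

**Part (ii).** For the floored filter, $\|I-Kg(K)\|_F^2$ is at most the number of eigenvalues of $K$ below $\tau$.

Suppose $\xi$ is supported on $\{i:s_i\ge2\tau\}$, and $S^{1/2}\xi$ is orthogonal to all eigenvectors of $\tilde K_n$ with eigenvalue below $1/2$. Then $\xi^\top K\xi\ge\frac12\|S^{1/2}\xi\|^2\ge\tau\|\xi\|^2$. So the number of eigenvalues below $\tau$ is at most

$$
\#\{i:s_i<2\tau\}+4\mathcal N(\tilde K_n-I).
$$

Take expectations and use (14).

**Part (iii).** On the event $\lambda_{\min}(K)\ge\tau$, the interpolant coincides with the floored predictor. Apply part (i). ∎

### 6.6 Proof of Corollary 5.2

Let $\Sigma_0=\mathbb E[xx^\top/\|x\|^2]$. Since $Q_t\preceq I$, equation (2) gives $Q_t\preceq(I+t\Sigma_0)^{-1}$. Almost surely $x\perp\ker\Sigma_0$, so $s_t(x)\to0$ as $t\to\infty$.

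The ratios $s_{2^j}(x)/s_{2^{j-1}}(x)$ therefore lie in $(0,1]$ and have infinite product zero. It follows that $\sum_j(1-s_{2^j}/s_{2^{j-1}})=\infty$ almost surely. By (10), $\sum_j\gamma_{2^j}=\infty$.

By Proposition 3.2, $n\gamma_n=\operatorname{tr}L_n^2$ is nondecreasing. So $\gamma_n\ge\gamma_{2^j}/2$ for $2^j\le n<2^{j+1}$, and $\sum_n\gamma_n/n=\infty$. The remaining claims follow from Theorem 3.3. ∎

## 7 Discussion and Future Directions

The necessary condition of [1] extends to every covariate distribution in general position, once it is phrased in terms of angles. The same condition is sufficient for harmless near-interpolation of the noise after rescaling.

Several questions remain. We have not optimized the constants, and the sharp constant in $V\ge c\gamma_n$ is unknown. The optimal rescaling uses the population distribution, so estimating $s_n$ from unlabeled data would be needed to turn Corollary 4.2 into an algorithm. It would also be useful to know whether $Q_n$ describes the bias in the same generality.

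## Appendix A: Proof of Proposition 3.2

On positive, boundedly invertible operators, define

$$
\Phi(Q)=\Big(I+t\,\mathbb E\frac{xx^\top}{\langle x,Qx\rangle}\Big)^{-1}.
$$

The integrand is bounded in trace norm, so no moment assumption is needed. The map $\Phi$ preserves order, and $\Phi(I)\preceq I$. Hence the iterates $Q^{(j)}=\Phi^j(I)$ decrease. They satisfy

$$
I-Q^{(j+1)}=t\,\mathbb E\,\frac{(Q^{(j+1)})^{1/2}xx^\top(Q^{(j+1)})^{1/2}}{\langle x,Q^{(j)}x\rangle}, \tag{15}
$$

and this integrand has trace at most one. So $I-Q^{(j)}$ increases to a limit $L$ in trace norm, with $\operatorname{tr}L\le t$.

Put $Q=I-L\succeq0$. Its kernel has dimension at most $t\le n$, so $\langle x,Qx\rangle>0$ almost surely by Assumption 2.1. Dominated convergence in (15) gives (3).

If $Qe=0$, then (3) gives $\|e\|^2=\langle e,Le\rangle=t\,\mathbb E\langle u,e\rangle^2=0$. Since $L$ is compact, $Q$ is therefore boundedly invertible. Conjugating (3) by $Q^{-1/2}$ gives (2).

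Finally, let $Q'$ solve (2) with parameter $t'\ge t$. Then $Q'\preceq I$ and $Q'\preceq\Phi(Q')$. By induction $Q'\preceq Q^{(j)}$ for every $j$, so $Q'\preceq Q$. If $t'=t$, conjugating (2) by $Q'^{1/2}$ shows that $\operatorname{tr}(I-Q')=t=\operatorname{tr}(I-Q)$. Hence $Q'=Q$. ∎

## Appendix B: Proof of Corollary 3.4

Put $B_\kappa=\kappa(\Sigma+\kappa)^{-1}$, $B_\infty=I$ and $\psi(\kappa)=\beta\operatorname{tr}(B_\kappa\Sigma)/n$. Suppose $Q_n\preceq B_\kappa$. By Cauchy–Schwarz and (4), every $\theta$ satisfies

$$
\langle\theta,\Sigma\theta\rangle^2\le\mathbb E\frac{\langle x,\theta\rangle^2}{s_n(x)}\cdot\mathbb E\big[s_n(x)\langle x,\theta\rangle^2\big]\le\mathbb E\frac{\langle x,\theta\rangle^2}{s_n(x)}\cdot n\psi(\kappa)\langle\theta,\Sigma\theta\rangle .
$$

By (2), this gives $Q_n^{-1}\succeq I+\Sigma/\psi(\kappa)$, that is, $Q_n\preceq B_{\psi(\kappa)}$.

The function $\psi$ is continuous and increasing. Its only positive fixed point is the solution $\kappa_*$ of

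$$
\sum_i\frac{\lambda_i}{\lambda_i+\kappa_*}=\frac n\beta,
$$

which exists because $\operatorname{rank}\Sigma>n$. Starting from $Q_n\preceq B_\infty$, the iterates of $\psi$ decrease to $\kappa_*$. Hence $L_n\succeq\Sigma(\Sigma+\kappa_*)^{-1}$.

Let $k=\#\{i:\lambda_i>\kappa_*\}$. Then

$$
n\gamma_n\ge\sum_i\Big(\frac{\lambda_i}{\lambda_i+\kappa_*}\Big)^2\ge\frac14\Big(k+\sum_{i>k}\frac{\lambda_i^2}{\kappa_*^2}\Big).
$$

If $k\ge n/(2\beta)$, then $\gamma_n\ge1/(8\beta)$. Otherwise $\sum_{i>k}\lambda_i/\kappa_*\ge n/(2\beta)$, and so

$$
\gamma_n\ge\frac14\Big(\frac kn+\frac{n}{4\beta^2R_k}\Big).
$$

In both cases $\gamma_n\ge\mathfrak b_n/(16\beta^2)$. ∎
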